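# WEIGHTED PALAIS–SMALE CONDITIONS UP TO A CHANGE OF COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify up to diffeomorphism the weighted Palais–Smale conditions $(C_c^\alpha)$, where $\alpha$ is positive, continuous and nondecreasing, for $C^1$ functionals on a Banach space with separable dual. There are exactly two classes. If $\int^\infty ds/\alpha(s)$ diverges, as it does for Cerami's weight, then each functional admits global coordinates in which the ordinary Palais–Smale condition holds at precisely the levels where $(C_c^\alpha)$ held. If the integral converges, then the condition can be achieved at all levels exactly for the functionals that are locally Palais–Smale and proper on their critical set. In dimension at least two, a reduction to the Palais–Smale condition that is independent of the functional exists if and only if $\alpha(s)=o(s)$. The diffeomorphisms are of class $C^1$, and of class $C^\infty$ in a Hilbert space.

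*2020 Mathematics Subject Classification.* 58E05, 58B20, 46T20.

*Key words and phrases.* Palais–Smale condition; Cerami condition; change of coordinates; pseudo-gradient flow.

## 1. Introduction

Let $E$ be a real Banach space and $\Phi\in C^1(E)$. By a *weight* we mean a continuous nondecreasing function $\alpha:[0,\infty)\to(0,\infty)$. Following El Amrouss and Tsouli [10], we say that $\Phi$ satisfies $(C_c^\alpha)$ if every sequence with
$$\Phi(x_n)\to c,\qquad \alpha(\|x_n\|)\,\|\Phi'(x_n)\|\to0$$
has a convergent subsequence. The weight $1$ gives the Palais–Smale condition $(PS)_c$, and the weight $1+s$ gives the condition of Cerami [5]. We call a weight *divergent* or *convergent* according to the behaviour of $\int_0^\infty ds/\alpha(s)$. Divergent weights were used by Zhong [17]. The comparison functions of [10] also include convergent weights, such as $(1+s)^k$ with $k>1$.

For a functional bounded below, Zhong's condition at all levels implies coercivity [17], and is therefore equivalent to the Palais–Smale condition. Suzuki [16] showed that divergence is needed here. For general functionals the conditions differ; see [7] for a review. The known way to reconcile them is to change the metric: for a divergent weight, $(C_c^\alpha)$ is the Palais–Smale condition for the complete metric $\|dx\|/\alpha(\|x\|)$. This principle was developed by Corvellec [6], and it is the earlier result closest to ours.

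We ask whether one can keep the norm and change only the coordinates. Consider the familiar example
$$\Phi(x,y)=\log(1+x^2)-\log(1+y^2),$$
which satisfies Cerami's condition at every level and $(PS)_c$ at none. The smooth substitution $x=\operatorname{sgn}(s)\sqrt{e^{s^2}-1}$, $y=\operatorname{sgn}(t)\sqrt{e^{t^2}-1}$ turns it into $s^2-t^2$. Is every Cerami functional a Palais–Smale functional written in other coordinates? How many of the conditions $(C_c^\alpha)$ remain distinct when the coordinates may be changed?

We answer both questions for spaces with separable dual. The answer to the first is yes, level by level, and the diffeomorphism can be the identity near the critical set and on any given ball (Theorem 2.2). Thus the complete metric in the change-of-metric principle can be replaced by one that is isometric to $E$ itself. The answer to the second is two: the divergent weights form one class and the convergent weights another (Theorem 3.1). We then determine what the second class says about a functional (Theorem 3.4). Finally, in dimension at least two, we show that the coordinates can be chosen independently of the functional exactly when $\alpha(s)=o(s)$, so that they must depend on it in Cerami's case (Theorem 3.5).

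It is known in singularity theory that gradient conditions at infinity depend on the coordinates [14]. Flows have been used in finite dimension to turn asymptotic stability into exponential stability by a change of variables [11], and to find global normal forms for Polyak–Łojasiewicz functions [3]. Those constructions concern functions whose critical points are all global minima. We also use a flow, the pseudo-gradient flow of Palais [13], but Theorem 2.2 assumes nothing about the critical points and no bound on $\Phi$.

## 2. Reduction to the Palais–Smale condition

Throughout, $E\ne\{0\}$ is a separable real Banach space with an equivalent norm $|\cdot|$ of class $C^r$ on $E\setminus\{0\}$, where $1\le r\le\infty$. One can take $r=1$ whenever $E^*$ is separable [8], and $r=\infty$ in a Hilbert space. We normalize so that $\|x\|\le|x|\le\kappa\|x\|$. Balls refer to $\|\cdot\|$.

We use two known facts about an open set $\Omega\subset E$.

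- It admits $C^r$ partitions of unity [8, Chapter VIII].
- If $F\in C^1(\Omega)$ and $e:\Omega\to(0,\infty)$ is continuous, there is $g\in C^r(\Omega)$ with $|g-F|\le e$ and $\|g'-F'\|\le e$. This is proved in [12] for separable spaces with a Lipschitz $C^r$ bump function, which our norm provides.

A *change of coordinates* is a $C^r$ diffeomorphism of $E$ onto $E$. It is *bounded* if it and its inverse send bounded sets to bounded sets. We write $K(\Phi)$ for the critical set of $\Phi$. We fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

The reduction works for metrics more general than those given by weights.

**Definition 2.1.** A *regular metric* is a family $p=(p_x)_{x\in E}$ of norms on $E$ such that:

- the $p_x$ are uniformly equivalent to $\|\cdot\|$ for $x$ in any bounded set;
- for every $x$ and $a>1$ we have $a^{-1}p_x\le p_y\le ap_x$ for $y$ near $x$.

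Let $\nu(x)$ be the infimum of the $p$-lengths of piecewise $C^1$ paths from $0$ to $x$. The metric is *admissible* if also $\nu(x)\to\infty$ as $\|x\|\to\infty$.

**Examples.**

1. A weight $\alpha$ gives the regular metric $p_x=\|\cdot\|/\alpha(\|x\|)$, for which $\nu(x)=\int_0^{\|x\|}ds/\alpha(s)$. It is admissible exactly when $\alpha$ is divergent.
2. Every complete Riemannian metric on $\mathbb R^N$ is admissible, by the Hopf–Rinow theorem.

Let $p_x^*$ be the dual norm. Denote by $\Sigma_p(\Phi)$ the set of $c\in\mathbb R$ for which some sequence without a convergent subsequence satisfies
$$\Phi(x_n)\to c,\qquad p^*_{x_n}(\Phi'(x_n))\to0 .$$
For the metric of a weight we write $\Sigma_\alpha(\Phi)$. This is the set of levels where $(C_c^\alpha)$ fails, and $\Sigma_1(\Phi)$ is the set where $(PS)_c$ fails. We have
$$\Sigma_p(\Phi)=\Sigma^b(\Phi)\cup\Sigma_p^\infty(\Phi),\tag{2.1}$$
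where $\Sigma^b$ comes from bounded sequences and $\Sigma_p^\infty$ from sequences with $\|x_n\|\to\infty$. The set $\Sigma^\infty_p(\Phi)$ is closed. The set $\Sigma^b(\Phi)$ does not depend on $p$. It is unchanged by any change of coordinates $h$ for which $h'$ and $(h^{-1})'$ are bounded on bounded sets.

**Theorem 2.2.** *Let $p$ be an admissible metric, $\beta$ a weight, $\Phi\in C^1(E)$ and $R>0$. There is a bounded change of coordinates $\psi$, equal to the identity on a neighbourhood of $K(\Phi)\cup\bar B(0,R)$, such that*
$$\Sigma_\beta(\Phi\circ\psi)=\Sigma_p(\Phi).$$
*In particular, if $\alpha$ is a divergent weight, there is such a $\psi$ for which, at every level $c$, the functional $\Phi\circ\psi$ satisfies $(PS)_c$ if and only if $\Phi$ satisfies $(C_c^\alpha)$.*

The proof rests on three lemmas. The first two are elementary, and the third contains the main construction.

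**Lemma 2.3.** *Let $\lambda:E\to(0,\infty)$ be of class $C^r$, with $\lambda'(x)x\ge0$ for all $x$. Then $h(x)=\lambda(x)x$ is a change of coordinates. If $\lambda$ depends only on $|x|$, then $\|h'(x)^{-1}\|\le2\kappa/\lambda(x)$.*

*Proof.* The function $t\mapsto t\lambda(tx)$ increases strictly from $0$ to $\infty$, so $h$ maps each ray bijectively onto itself. Its derivative has the inverse
$$h'(x)^{-1}v=\frac1{\lambda(x)}\Big(v-\frac{\lambda'(x)v}{\lambda(x)+\lambda'(x)x}\,x\Big).$$
This proves the first assertion. If $\lambda$ depends only on $|x|$, then $|\lambda'(x)v|\,|x|\le(\lambda'(x)x)\,|v|$, which gives the second. ∎

For $w\in E$, $\rho>0$ and $0<\delta\le1$, put
$$\tau_{w,\rho,\delta}(x)=w+\big[\delta+(1-\delta)\,\theta(2|x-w|/\rho)\big](x-w).$$
By Lemma 2.3 this is a change of coordinates $\tau$. It is the identity outside $B(w,\rho)$, has bounded derivative, and satisfies
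$$\tau(w)=w,\qquad \tau'(w)=\delta\,\mathrm{Id},\qquad \|\tau'(x)^{-1}\|\le2\kappa/\delta .\tag{2.2}$$

**Lemma 2.4.** *Let $\Psi\in C^1(E)$, let $\beta$ be a weight and let $R>0$. Let $A\supset\Sigma_\beta^\infty(\Psi)$ be a closed subset of $\mathbb R$, each point of which is a limit of $\Psi$ along a sequence tending to infinity. Then there is a bounded change of coordinates $\tau$, equal to the identity near $K(\Psi)\cup\bar B(0,R)$, such that*
$$\Sigma^b(\Psi\circ\tau)=\Sigma^b(\Psi),\qquad\Sigma_\beta^\infty(\Psi\circ\tau)=A.$$

*Proof.* We may assume $A\neq\emptyset$. Take a sequence $(c_j)$ in $A$ whose set of cluster values is $A$. Choose points $w_j$ with $\|w_1\|>R+2$ and $\|w_{j+1}\|>\|w_j\|+3$, and radii $\rho_j\le1$, such that $|\Psi-c_j|<1/j$ on $B_j=\bar B(w_j,\rho_j)$.

If $w_j$ is critical, set $\delta_j=1$. Otherwise shrink $B_j$ so that it misses $K(\Psi)$, and choose $\delta_j\in(0,1]$ with
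$$\delta_j\,\beta(\|w_j\|)\,\|\Psi'(w_j)\|\le1/j.$$
Let $\tau=\tau_{w_j,\rho_j,\delta_j}$ on $B_j$, and let $\tau$ be the identity elsewhere. A bounded set meets only finitely many $B_j$. Hence $\tau$ is a bounded change of coordinates that preserves $\Sigma^b$, and it is the identity where required.

The points $w_j$ show that $A\subset\Sigma_\beta^\infty(\Psi\circ\tau)$. Conversely, take a sequence exhibiting $c\in\Sigma_\beta^\infty(\Psi\circ\tau)$. If infinitely many of its terms lie outside $\bigcup B_j$, then $c\in\Sigma_\beta^\infty(\Psi)\subset A$. Otherwise $c$ is a cluster value of $(c_j)$, and again $c\in A$. ∎

**Lemma 2.5.** *Under the assumptions of Theorem 2.2, let $I$ be a component of $\mathbb R\setminus\Sigma_p^\infty(\Phi)$. There are a closed subset $Z$ of $E$, contained in $\Phi^{-1}(I)\setminus\bar B(0,R)$, and a bounded change of coordinates $h$, equal to the identity outside $Z$, such that $\Psi=\Phi\circ h^{-1}$ has the following properties:*

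1. *$\|\Phi'\|$ and $\|\Psi'\|$ are bounded away from zero on each bounded subset of $Z$;*
2. *$\Sigma_1^\infty(\Psi)\cap I=\emptyset$.*

*Proof.* We shall compress distant pseudo-gradient trajectories towards a hypersurface. The compensating stretch takes place at levels that approach the ends of $I$ as one goes to infinity, so it produces no Palais–Smale sequence at a level inside $I$.

Note that $\nu$ is continuous, and that a set is bounded exactly when $\nu$ is bounded on it.

*Step 1: the flow.* Let $\chi:I\to\mathbb R$ be an increasing $C^\infty$ diffeomorphism. Put $F=\chi\circ\Phi$ on $\Phi^{-1}(I)$, and $\Omega=\Phi^{-1}(I)\setminus K(\Phi)$. For each integer $n\ge1$, the compact interval $\chi^{-1}([-3n,3n])$ misses $\Sigma_p^\infty(\Phi)$. So there are $N_n,\delta_n>0$ such that
$$p_x^*(F'(x))\ge\delta_n\quad\text{on}\quad W_n=\{x\in\Phi^{-1}(I):\ |F(x)|\le3n,\ \nu(x)\ge N_n\}.$$
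The set $W_n$ is closed in $E$ and contained in $\Omega$.

At each $x\in\Omega$ there is a vector $v$ with $F'(x)v>1$ and $p_x(v)\,p_x^*(F'(x))<2$. These inequalities persist near $x$ and are convex in $v$. A partition of unity therefore gives a $C^r$ vector field $X$ on $\Omega$ with
$$1\le F'(x)X(x)\le p_x(X(x))\,p_x^*(F'(x))\le2 .\tag{2.3}$$
Let $\varphi_t$ be its local flow, which is of class $C^r$. Choose an increasing sequence $L_n>\max\{2N_n,4n/\delta_n\}$. We claim that if $|F(x)|\le n$ and $\nu(x)\ge L_n$, then $\varphi_t(x)$ exists for $|t|\le n$ and
$$\varphi_t(x)\in W_n,\qquad \tfrac12\nu(x)\le\nu(\varphi_t(x))\le\tfrac32\nu(x).\tag{2.4}$$

Indeed, (2.3) gives $|F|\le3n$ along the trajectory for $|t|\le n$. While the trajectory lies in $W_n$, its $p$-speed is at most $2/\delta_n$. Thus $\nu$ varies by at most $2n/\delta_n<\nu(x)/2$ and stays above $N_n$. The trajectory consequently remains in a closed bounded subset of $W_n$, where $\|X\|$ is bounded. It would therefore have a limit in $\Omega$ at any endpoint of its interval of existence lying in $[-n,n]$, which is impossible. This proves the claim.

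*Step 2: a cross-section.* Choose $g\in C^r(\Omega)$ with $|g-F|\le1$ and $\|g'-F'\|\,\|X\|\le\frac12$. Then $g'X\ge\frac12$. Hence $S=g^{-1}(0)$ is a $C^r$ hypersurface of $\Omega$, possibly empty, which is transverse to $X$ and meets each trajectory at most once. The map $(y,t)\mapsto\varphi_t(y)$ is thus a $C^r$ diffeomorphism from its open domain $D\subset S\times\mathbb R$ onto an open set $U\subset\Omega$. On $S$ we have $|F|\le1$.

Since $\nu\to\infty$ at infinity, there is a nondecreasing $C^\infty$ function $T:[0,\infty)\to[1,\infty)$ which tends to infinity so slowly that, for some $R_0>0$,
$$\nu(y)\ge2L_{n(y)}\quad\text{whenever }|y|\ge R_0,\qquad\text{where } n(y)=\lceil1+4T(|y|)\rceil .$$
By Step 1 we may define
$$Z=\{\varphi_t(y):\ y\in S,\ |y|\ge R_0,\ |t|\le2T(|y|)\}\subset U.$$
Each $z=\varphi_t(y)$ in $Z$ satisfies
$$z\in W_{n(y)},\qquad|F(z)|\le n(y),\qquad L_{n(y)}\le\tfrac12\nu(y)\le\nu(z)\le\tfrac32\nu(y).\tag{2.5}$$
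After enlarging $R_0$, the set $Z$ misses $\bar B(0,R)$. By (2.5), $z$ stays bounded if and only if $y$ does. A bounded subset of $Z$ therefore lies in finitely many $W_n$, and both $F$ and $\|X\|$ are bounded on it.

We check that $Z$ is closed in $E$. Suppose that the points $z_j=\varphi_{t_j}(y_j)$ of $Z$ converge to $z$. Then $(y_j)$ is bounded, so we may assume that $n(y_j)=n$ is constant and that $t_j\to t\in[-n,n]$. By (2.5), we have $z\in W_n$, $|F(z)|\le n$ and $\nu(z)\ge L_n$. Step 1 shows that $y=\varphi_{-t}(z)$ exists, and $y_j\to y$ by continuity of the flow. It follows that $y\in S$, $|y|\ge R_0$ and $|t|\le2T(|y|)$. Hence $z\in Z$.

*Step 3: the compression.* By Step 2, the nondecreasing function
$$M(s)=\sup\{\|X(\varphi_t(y))\|:\ y\in S,\ R_0\le|y|\le s,\ |t|\le2T(|y|)\}$$
is finite, with the convention $\sup\emptyset=0$. Choose a $C^\infty$ function $\varepsilon:[0,\infty)\to(0,1]$ equal to $1$ on $[0,R_0]$, such that $\varepsilon(s)M(s)\le1$ for large $s$. Define
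$$\sigma(y,t)=t\Big[\varepsilon(|y|)+\big(1-\varepsilon(|y|)\big)\,\theta\Big(\frac{|t|}{T(|y|)}\Big)\Big].$$
This function is of class $C^r$, and
$$0<\partial_t\sigma\le1+2\max\theta',\qquad \partial_t\sigma=\varepsilon(|y|)\quad\text{for }|t|\le T(|y|).\tag{2.6}$$
Moreover $\sigma(y,t)=t$ if $|y|\le R_0$ or $|t|\ge2T(|y|)$. Hence $(y,t)\mapsto(y,\sigma(y,t))$ is a $C^r$ diffeomorphism of $D$, and
$$h(\varphi_t(y))=\varphi_{\sigma(y,t)}(y)$$
is a $C^r$ diffeomorphism of $U$ which is the identity outside $Z$. Since $Z$ is closed in $E$, extension by the identity gives a change of coordinates with $h(Z)=Z$. It is bounded, because (2.5) gives $\frac13\nu\le\nu\circ h\le3\nu$.

*Step 4: the estimates.* For $x=\varphi_t(y)\in U$, differentiation in $t$ gives $h'(x)X(x)=\partial_t\sigma(y,t)\,X(h(x))$. Since $\Phi=\Psi\circ h$, (2.3) yields
$$\frac1{\chi'(\Phi(x))}\le\Phi'(x)X(x)\le\|\Psi'(h(x))\|\;\partial_t\sigma(y,t)\;\|X(h(x))\|.\tag{2.7}$$
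On a bounded subset of $Z$, the field $X$ is bounded and $\Phi$ stays in a compact part of $I$. Thus (2.6) and (2.7) prove (1).

For (2), let $\|v_j\|\to\infty$ and $\Psi(v_j)\to c\in I$. Put $x_j=h^{-1}(v_j)$. Then $\|x_j\|\to\infty$, and $|F(x_j)|\le a$ for some $a$ and all large $j$. Fix an integer $n\ge2(a+1)$. For large $j$, Step 1 shows that the trajectory of $x_j$ exists on $[-n,n]$. It meets $S$ during that time, because $|g(x_j)|\le a+1$ and $g'X\ge\frac12$. So $x_j=\varphi_{t_j}(y_j)$ with $y_j\in S$ and $|t_j|\le n$, and $|y_j|\to\infty$ by (2.4).

Since $T\to\infty$, we eventually have $|t_j|\le T(|y_j|)$, and then
$$\partial_t\sigma(y_j,t_j)\,\|X(v_j)\|\le\varepsilon(|y_j|)\,M(|y_j|)\le1 .$$
By (2.7), $\liminf\|\Psi'(v_j)\|\ge1/\chi'(c)>0$. This proves (2). ∎

*Proof of Theorem 2.2.* Put $A=\Sigma_p^\infty(\Phi)$ and enumerate the components $I_1,I_2,\dots$ of $\mathbb R\setminus A$, if there are any. Lemma 2.5, applied to $I_i$ with the radius $R+i$, gives $Z_i$ and $h_i$. The sets $Z_i$ are closed and pairwise disjoint, and a bounded set meets only finitely many of them. Their union $Z$ is therefore closed, and it misses $K(\Phi)\cup\bar B(0,R)$.

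Let $h=h_i$ on $Z_i$, and let $h$ be the identity outside $Z$. This is a bounded change of coordinates. It preserves each open set $\Phi^{-1}(I_i)$ and coincides there with $h_i$. Put $\Psi=\Phi\circ h^{-1}$.

By property (1), a bounded Palais–Smale sequence of $\Phi$ or of $\Psi$ eventually lies in the open set $E\setminus Z$, where $\Phi=\Psi$. Hence $\Sigma^b(\Psi)=\Sigma^b(\Phi)$ and $K(\Psi)=K(\Phi)$. By property (2) and the inequality $\beta\ge\beta(0)$,
$$\Sigma_\beta^\infty(\Psi)\subset\Sigma_1^\infty(\Psi)\subset A .$$
Since $h$ is bounded, every point of $A$ is a limit of $\Psi$ along a sequence tending to infinity. Take $\tau$ from Lemma 2.4. By (2.1), the map $\psi=h^{-1}\circ\tau$ has the required properties. ∎

**Corollary 2.6.** *A function $\Phi\in C^1(\mathbb R^N)$ satisfies the Palais–Smale condition at all levels for some complete Riemannian metric if and only if $\Phi\circ\psi$ does so for the Euclidean metric, for some $C^\infty$ diffeomorphism $\psi$.*

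*Proof.* One implication is Theorem 2.2. For the other, push the Euclidean metric forward by $\psi$. ∎

**Remark 2.7.** Corollary 2.6 is false in an infinite-dimensional separable Hilbert space $H$, so completeness cannot replace admissibility in Theorem 2.2. Indeed, $H$ is diffeomorphic to its unit sphere [2]. Pulling back the round metric and a height function gives a bounded functional on $H$ that satisfies the Palais–Smale condition for a complete metric. It cannot satisfy that condition for the norm in any coordinates, since a Palais–Smale functional bounded below is coercive [4].

## 3. Applications to the conditions $(C_c^\alpha)$

We keep the assumptions on $E$ made in Section 2. The first result is the classification.

**Theorem 3.1.** *For two weights $\alpha$ and $\beta$, the following are equivalent.*

1. *For every $\Phi\in C^1(E)$ there is a change of coordinates $\psi$ with $\Sigma_\beta(\Phi\circ\psi)=\Sigma_\alpha(\Phi)$.*
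2. *For every $\Phi\in C^1(E)$ with $\Sigma_\alpha(\Phi)=\emptyset$ there is a change of coordinates $\psi$ with $\Sigma_\beta(\Phi\circ\psi)=\emptyset$.*
3. *The weight $\alpha$ is divergent or the weight $\beta$ is convergent.*

The remaining ingredient is that a convergent weight dominates any locally bounded function after a change of coordinates.

**Lemma 3.2.** *Let $\beta$ be a convergent weight and let $m:E\to(0,\infty)$ be locally bounded. There are a change of coordinates $h$ and a constant $C$ such that*
$$m(x)\,\|h'(x)\|\le C\,\beta(\|h(x)\|)\qquad(x\in E).\tag{3.1}$$
*If $m$ is bounded on bounded sets, then $h'$ and $(h^{-1})'$ can be taken bounded on bounded sets.*

*Proof.* We first construct $C^r$ functions $0\le\eta_1\le\eta_2\le\dots\le1$ such that:

- (a) $\eta_j'$ is bounded and $\eta_j'(x)x\le0$;
- (b) $m(x)(1+\|x\|)$ has a finite upper bound $M_j$ on $\{\eta_j>0\}$;
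- (c) $\eta_1=1$ on some ball $\bar B(0,\rho)$, and each point has a neighbourhood on which $\eta_j=1$ for large $j$.

If $m$ is bounded on bounded sets, take $\eta_j(x)=1-\theta(|x|/j)$.

In general, given $z\ne0$, choose $\ell\in E^*$ with $\ell(z)=1$ and consider the isomorphism
$$Qx=\frac{\ell(x)}{2|z|}\,z+N\,(x-\ell(x)z).$$
The open set $\{|Qx|<1\}$ contains $0$ and $z$. The set $\{|Qx|\le2\}$ lies within distance $O(1/N)$ of a fixed compact segment of $\mathbb Rz$. Since $m$ is locally bounded, we can fix $N$ so large that $m$ is bounded on this set. By separability, countably many of the sets $\{|Q_ix|<1\}$ so obtained cover $E$. Then
$$\eta_j(x)=1-\prod_{i\le j}\theta(|Q_ix|)$$
satisfies (a)–(c).

Choose a $C^\infty$ function $b$ with $\frac12\beta(\rho s)\le b(s)\le\beta(\rho s)$, and put $G(s)=\int_s^\infty dt/b(t)$. We have $s/\beta(s)\le2\int_{s/2}^sdt/\beta(t)\to0$. So there are numbers $1\le s_1\le s_2\le\cdots$ with $M_js\le b(s)$ for $s\ge s_j$. Choose $a_j>0$ such that
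$$a_j\le2^{-j}G(s_j),\qquad a_jM_j\sup\|\eta_j'\|\le2^{-j},$$
and set
$$\eta=\sum_ja_j\eta_j,\qquad\lambda=G^{-1}\circ\eta,\qquad h(x)=\lambda(x)x .$$
By (c), $\eta$ is locally a finite sum plus a constant, and $0<\eta\le G(1)$. Thus $\lambda$ is of class $C^r$, $\lambda\ge1$, and $\lambda'=-b(\lambda)\eta'$. By (a) and Lemma 2.3, $h$ is a change of coordinates.

Fix $x$, and let $j$ be the least index with $\eta_j(x)>0$. Then $\eta(x)\le G(s_j)$, so $\lambda(x)\ge s_j$ and $m(x)\lambda(x)\le b(\lambda(x))$. Each $\eta_i'$ vanishes wherever $\eta_i$ does, so (b) gives $m(x)\|x\|\,\|\eta'(x)\|\le1$. Therefore
$$m(x)\|h'(x)\|\le m(x)\lambda(x)+m(x)\|x\|\,b(\lambda(x))\,\|\eta'(x)\|\le2\beta(\rho\lambda(x)).$$
For $\|x\|\ge\rho$ the right side is at most $2\beta(\|h(x)\|)$. On $\bar B(0,\rho)$ it is constant. This proves (3.1).

When $m$ is bounded on bounded sets, $\lambda$ is a smooth function of $|x|$. Then $h'$ is bounded on bounded sets, and $\|(h^{-1})'\|\le2\kappa$ by Lemma 2.3. ∎

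For $\Psi=\Phi\circ h^{-1}$, inequality (3.1) gives
$$m(x)\,\|\Phi'(x)\|\le C\,\beta(\|h(x)\|)\,\|\Psi'(h(x))\|.\tag{3.2}$$

*Proof of Theorem 3.1.* Assume (3). If $\alpha$ is divergent, (1) follows from Theorem 2.2. If $\beta$ is convergent, apply Lemma 3.2 to $m(x)=\alpha(\|x\|)$. The resulting $h$ is bounded, and $\Psi=\Phi\circ h^{-1}$ satisfies $\Sigma^b(\Psi)=\Sigma^b(\Phi)$. By (3.2), $\Sigma_\beta^\infty(\Psi)\subset\Sigma_\alpha^\infty(\Phi)$. Lemma 2.4 with $A=\Sigma_\alpha^\infty(\Phi)$ now gives (1).

Clearly (1) implies (2).

Suppose finally that (3) fails, so that $\alpha$ is convergent and $\beta$ is divergent. Take $\ell\in E^*$ of norm one and put
$$\Phi(x)=\int_{\ell(x)}^\infty\frac{ds}{\alpha(|s|)}$$
(compare [16]). Then $\Phi>0$ and $\alpha(\|x\|)\|\Phi'(x)\|\ge1$, so $\Sigma_\alpha(\Phi)=\emptyset$. If (2) held, Theorem 2.2 would provide coordinates in which $\Phi$ satisfies $(PS)_c$ for all $c$. By Ekeland's principle [9], $\Phi$ would attain its infimum. This is impossible, since it has no critical point. ∎

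We next identify the content of the convergent class.

**Definition 3.3.** A functional $\Phi\in C^1(E)$ is *locally Palais–Smale* if each point has a neighbourhood in which every sequence with $\Phi'(x_n)\to0$ has a subsequence converging in $E$. We denote by $\Sigma^{\rm cr}(\Phi)$ the set of finite limits of $\Phi$ along sequences of critical points that have no convergent subsequence.

The local property needs checking only at critical points, and it always holds in finite dimension. Both notions are invariant under changes of coordinates.

**Theorem 3.4.** *Let $\beta$ be a convergent weight and $\Phi\in C^1(E)$.*

1. *If $\Phi$ is locally Palais–Smale, there is a change of coordinates $\psi$ with $\Sigma_\beta(\Phi\circ\psi)=\Sigma^{\rm cr}(\Phi)$.*
2. *There are coordinates in which $\Phi$ satisfies $(C_c^\beta)$ for all $c$ if and only if $\Phi$ is locally Palais–Smale and $K(\Phi)\cap\Phi^{-1}([a,b])$ is compact for all $a<b$.*

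*Proof.* (1) Cover $E$ by countably many open sets $V_1,V_2,\dots$ as in Definition 3.3. For each $i$ there is $\delta_i\in(0,1]$ with the following property: if $x\in V_i$ and $\|\Phi'(x)\|<\delta_i$, then some critical point $z$ satisfies
$$\|x-z\|+|\Phi(x)-\Phi(z)|<1/i .\tag{3.3}$$
Otherwise a sequence of counterexamples with $\Phi'\to0$ would have a subsequence converging to a critical point, which is absurd.

Let $i(x)$ be the least $i$ with $x\in V_i$, and put $m(x)=1/\delta_{i(x)}$. This function is bounded on each $V_i$. Take $h$ from Lemma 3.2 and set $\psi=h^{-1}$.

The inclusion $\Sigma^{\rm cr}(\Phi)\subset\Sigma_\beta(\Phi\circ\psi)$ is clear. Conversely, let $c\notin\Sigma^{\rm cr}(\Phi)$, and let $(v_n)$ be a sequence as in the definition of $(C_c^\beta)$ for $\Phi\circ\psi$. By (3.2), the points $x_n=\psi(v_n)$ satisfy $m(x_n)\|\Phi'(x_n)\|\to0$. In particular $\Phi'(x_n)\to0$.

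If some value of $i(x_n)$ occurs infinitely often, then $(x_n)$ has a convergent subsequence. Otherwise $i(x_n)\to\infty$, and (3.3) gives critical points $z_n$ with $\|x_n-z_n\|\to0$ and $\Phi(z_n)\to c$. Since $c\notin\Sigma^{\rm cr}(\Phi)$, the sequence $(z_n)$ has a convergent subsequence, and so does $(x_n)$. In both cases $(v_n)$ has a convergent subsequence.

(2) The compactness condition says that $\Sigma^{\rm cr}(\Phi)=\emptyset$, so sufficiency follows from (1). Conversely, a functional satisfying $(C_c^\beta)$ for all $c$ has $\Sigma^{\rm cr}=\emptyset$. It is also locally Palais–Smale, as one sees on any ball where it is bounded. Both properties are independent of the coordinates. ∎

The next example shows that a convergent weight can conceal the loss of compactness at the critical Sobolev exponent.

**Example.** Let $B$ be a ball in $\mathbb R^N$, $N\ge3$, and let $2^*=2N/(N-2)$. On $H_0^1(B)$, with the norm $\|\nabla u\|_{L^2}$, consider
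$$\Phi(u)=\frac12\int_B|\nabla u|^2-\frac1{2^*}\int_B(u^+)^{2^*}.$$
By Pohozaev's theorem [15], its only critical point is $0$. Near $0$ we have $\|\Phi'(u)\|\ge\frac12\|u\|$, so $\Phi$ is locally Palais–Smale. By Theorem 3.4, for each $k>1$ there are $C^\infty$ coordinates in which $\Phi$ satisfies $(C_c^\beta)$ at all levels, with $\beta(s)=(1+s)^k$.

No coordinates achieve this for $k=1$. Indeed, $\Phi(u)\ge\frac14\|u\|^2$ near $0$ and $\Phi$ takes negative values. Since diffeomorphisms are locally bi-Lipschitz, $\Phi$ has the mountain pass geometry in all coordinates. Theorem 2.2 and the mountain pass theorem [1] would then produce a second critical point.

The diffeomorphism in Theorem 2.2 was built from $\Phi$. The last theorem says exactly when this dependence can be avoided.

**Theorem 3.5.** *Let $\dim E\ge2$ and let $\alpha$ be a weight. The following are equivalent.*

1. *There is a change of coordinates $\psi$ such that $\Sigma_1(\Phi\circ\psi)=\emptyset$ for every $\Phi\in C^1(E)$ with $\Sigma_\alpha(\Phi)=\emptyset$.*
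2. *$\alpha(s)=o(s)$ as $s\to\infty$.*

The necessity of (2) comes from a pointwise estimate.

**Lemma 3.6.** *Let $\dim E\ge2$, let $\psi$ be as in Theorem 3.5(1), and put $h=\psi^{-1}$. Then $\alpha(\|x\|)\,\|h'(x)\|$ is bounded on $E$.*

*Proof.* Suppose that $\alpha_n\|h'(x_n)\|\to\infty$, where $\alpha_n=\alpha(\|x_n\|)$. Then $(x_n)$ has no convergent subsequence.

Take two linearly independent unit vectors and, along each, a projection onto a closed hyperplane. If both projections of $(x_n)$ were relatively compact, then $(x_n)$ would be too. So, after passing to a subsequence, we can write
$$E=\mathbb Re\oplus Y,\qquad x_n=t_ne+y_n,$$
where $\|e\|=1$ and the points $y_n\in Y$ are uniformly separated. The $x_n$ are then uniformly separated as well.

The infimum of $\|\xi\circ h'(x_n)^{-1}\|$ over unit functionals $\xi$ equals $1/\|h'(x_n)\|$. Hence we can choose $\xi_n\in E^*$ with
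$$\|\xi_n\|=1,\qquad\xi_n(e)\ne0,\qquad\|\xi_n\circ h'(x_n)^{-1}\|\le2/\|h'(x_n)\| .$$
Using affine functions multiplied by bump functions around the $y_n$, choose $g\in C^1(Y)$ with $g(y_n)=t_n$ and $g'(y_n)=-\xi_n|_Y/\xi_n(e)$. The functional $\Phi_0(te+y)=t-g(y)$ satisfies
$$\|\Phi_0'\|\ge1,\qquad\Phi_0(x_n)=0,\qquad\Phi_0'(x_n)=\xi_n/\xi_n(e).$$

Choose uniformly separated balls $B_n=\bar B(x_n,\rho_n)$ on which $\|\Phi_0'\|\ge1/(2|\xi_n(e)|)$ and $\alpha(\|x\|)\ge\alpha_n/2$. Put $\delta_n=|\xi_n(e)|\,\alpha(0)/\alpha_n\le1$. Let $\tau=\tau_{x_n,\rho_n,\delta_n}$ on $B_n$, let $\tau$ be the identity elsewhere, and set $\Phi=\Phi_0\circ\tau$. By (2.2),
$$\alpha(\|x\|)\,\|\Phi'(x)\|\ge\frac{\alpha(0)}{8\kappa}\qquad(x\in E).$$
So $\Sigma_\alpha(\Phi)=\emptyset$ and $\Phi$ has no critical point.

On the other hand, $\Phi(x_n)=0$ and $\Phi'(x_n)=\pm\alpha(0)\xi_n/\alpha_n$. Therefore
$$\|(\Phi\circ\psi)'(h(x_n))\|\le\frac{2\alpha(0)}{\alpha_n\|h'(x_n)\|}\to0 .$$
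Thus $\Phi\circ\psi$ has a Palais–Smale sequence at level $0$ and no critical point, which contradicts the assumption on $\psi$. ∎

*Proof of Theorem 3.5.* Assume (1). By Lemma 3.6, $\|h'(x)\|\le C/\alpha(\|x\|)$. In particular $h$ is Lipschitz. So $h(B(0,s))$ is a bounded open set, and it has the same diameter as its boundary $h(\partial B(0,s))$. Any two points of $\partial B(0,s)$ are joined on this sphere by a path of length at most $4s$, because the unit circle of a normed plane has length at most $8$. Consequently
$$\operatorname{diam}h(B(0,s))\le\frac{4Cs}{\alpha(s)} .$$
The left side tends to infinity, since $h$ is onto. This gives (2).

Assume (2). Then $\omega(s)=\inf_{t\ge s}t/\alpha(t)$ tends to infinity. Choose a $C^\infty$ diffeomorphism $\gamma$ of $[0,\infty)$, linear near $0$, which grows so slowly that $\gamma(s)\le\omega(s)$ and $s\gamma'(s)\le1$ for large $s$. The map $h(x)=\gamma(|x|)\,x/|x|$, with $h(0)=0$, is a change of coordinates, and
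$$\|h'(x)\|\le C\Big(\gamma'(|x|)+\frac{\gamma(|x|)}{|x|}\Big)\le\frac{C'}{\alpha(|x|)}\le\frac{C'}{\alpha(\|x\|)} .$$
With $\psi=h^{-1}$, we obtain $\alpha(\|x\|)\|\Phi'(x)\|\le C'\|(\Phi\circ\psi)'(h(x))\|$ for every $\Phi$. Hence $\Sigma_1(\Phi\circ\psi)\subset\Sigma_\alpha(\Phi)$, which gives (1). ∎

For the power weights of [10], Theorems 3.1 and 3.5 combine into three cases. Here a condition written without a level is understood to hold at all levels.

**Corollary 3.7.** *Let $\dim E\ge2$ and $\alpha(s)=(1+s)^k$.*

1. *If $0\le k<1$, a single change of coordinates turns every $C^1$ functional satisfying $(C^\alpha)$ into one satisfying $(PS)$.*
2. *If $k=1$, every such functional satisfies $(PS)$ in suitable coordinates, but no change of coordinates serves for all of them.*
3. *If $k>1$, some $C^1$ functional satisfies $(C^\alpha)$ and satisfies neither $(PS)$ nor Cerami's condition in any coordinates.*
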